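\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\GHZ}{\mathrm{GHZ}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Fgen}{F_{\mathrm{gen}}}

\title{Asymptotic LOCC rates between tripartite pure states\\ are uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
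\maketitle

\begin{abstract}
Exact asymptotic LOCC conversion rates between pure states are infima over the asymptotic LOCC spectrum, which for two parties is known in closed form. We show that for three parties the rates cannot be computed. Fix the target to be one EPR pair between each two of the parties. No algorithm, given the amplitudes of a tripartite pure state of arbitrary finite dimension, approximates the optimal rate of conversion into this target to within an additive constant. This holds for exact conversion at each fixed converse error exponent, for exact conversion with success probability going to 1, and for conversion with vanishing error. It also follows that no uniformly computable sequence of spectral points determines the tripartite rates. The proof expresses the quantum capacity of any finite dimensional channel as a threshold for conversions between tripartite pure states. It uses two recent theorems on that capacity: its exponential strong converse and its uncomputability.
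\end{abstract}

\section{Introduction}
This paper concerns pure states of finite dimensional systems shared between three parties $A$, $B$ and $C$, and the rate at which copies of one such state can be turned into copies of another by local operations and classical communication (LOCC). The rate depends on how failure is treated. We write $E^*(r,\psi,\phi)$ for the optimal rate when the output must be exact and the success probability may decay like $2^{-rn+o(n)}$, and $E(\psi,\phi)$ when the output must be exact and the probability must go to 1. The rate for approximate conversion with vanishing error \cite{BPRST} is written $R(\psi,\phi)$. Jensen and Vrana \cite{JV} proved that for any number $k$ of parties
\begin{equation}\label{eq:JV}
E^*(r,\psi,\phi)=\inf_{\substack{f\in\Delta(\cS_k)\\ f(\phi)>1}}\frac{r\alpha(f)+\log f(\psi)}{\log f(\phi)},
\end{equation}
where $\Delta(\cS_k)$ is a set of monotones, the asymptotic LOCC spectrum. They found that $\Delta(\cS_2)$ consists of the functions $\Tr\psi_A^\alpha$ with $\alpha\in[0,1]$, and they pointed out that an explicit description of $\Delta(\cS_k)$ would determine all of these rates.

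Explicit families of spectral points for $k\ge3$ have since been constructed \cite{Vfamily,BV}, extending the quantum functionals of \cite{CVZ}, and a formula analogous to (\ref{eq:JV}) is known for $R$ \cite{Vcont}. There are also closed formulas for some simple targets. The case of a single EPR pair $\Phi_{AB}$ is treated in \cite{SVW,Vexp}, and for two pairs the bounds of \cite{SME} give
\begin{equation}
R(\psi,\Phi_{AB}\otimes\Phi_{AC})=\min\left\{\tfrac12H(A)_\psi,\ H(B)_\psi,\ H(C)_\psi\right\}.
\end{equation}

We consider the next target in this sequence, the EPR triangle
\begin{equation}
T=\Phi_{AB}\otimes\Phi_{BC}\otimes\Phi_{AC}.
\end{equation}
In Theorem \ref{thm:main} we show that for each fixed $r\ge0$, none of the three functions
\begin{equation}
\psi\mapsto E^*(r,\psi,T),\qquad \psi\mapsto E(\psi,T),\qquad \psi\mapsto R(\psi,T)
\end{equation}
can be approximated by an algorithm to within an additive constant. Here $\psi$ is given, up to normalization, by an array of Gaussian integers of any size. In Corollary \ref{cor:spectrum} we show that for every uniformly computable sequence of points in $\Delta(\cS_3)$ there is an impossible conversion which none of them detects. The step from two to three parties thus leads from a closed formula to a spectrum with no computable dense sequence.

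Whether asymptotically defined quantities in quantum information can be computed is a question raised in \cite{WCP}. For the quantum capacity it was recently answered in the negative \cite{UQ}, and we reduce that problem to ours. The difficulty is that a channel has an environment which does not cooperate, whereas in a pure state conversion every party does. With the help of $C$, the parties $A$ and $B$ simply obtain $\min\{H(A),H(B)\}$ EPR pairs per copy \cite{SVW}.

We remove this help by choosing a target with the same entropy as the source at $B$ and at $C$. These two parties can then reveal almost nothing, and a protocol becomes a code for the channel from $A$ to $B$. But the same requirement stands in the way of good codes. The code that $A$ selects by her measurement must be announced to $B$, and if it beats the single-copy coherent information, then the announcement lowers the entropy of $C$. We therefore send part of it under a one-time pad. The pad is taken from private states \cite{HHHO}, which contain a perfect key and almost no distillable entanglement. Section \ref{sec:direct} shows that in this way the rate on the edge $AB$ reaches the capacity. Section \ref{sec:converse} shows, using the strong converse of Beigi and Tomamichel \cite{BT}, that with large private states it cannot be appreciably higher. Section \ref{sec:exact} makes the conversions exact, and Section \ref{sec:uncomputable} completes the reduction.

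\section{Rates, spectra and capacities}
This section fixes notation and collects the main results that we use. A state is a unit vector in a finite dimensional space $\cH_A\otimes\cH_B\otimes\cH_C$, considered up to local isometries. Its marginals are denoted by $\psi_A,\psi_{AB},\ldots$, and their entropies by $H(A)_\psi,\ldots$. Logarithms are to base 2 and $h$ is the binary entropy. The direct sum is $\psi\oplus\phi=\ket{000}\psi+\ket{111}\phi$. We put $\GHZ=(\ket{000}+\ket{111})/\sqrt2$ and
\[
T(a,b,c)=\Phi_{AB}^{\otimes a}\otimes\Phi_{BC}^{\otimes b}\otimes\Phi_{AC}^{\otimes c}.
\]
One GHZ state can be turned into an EPR pair between any two parties, so it pays for teleporting one qubit.

\begin{definition}
Each of the following rates is the supremum of those $\tau$ for which LOCC can convert $\psi^{\otimes n}$ into $\phi^{\otimes\lfloor\tau n\rfloor}$ in the stated sense as $n\to\infty$.
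\begin{enumerate}
\item $E^*(r,\psi,\phi)$: exactly, with probability at least $2^{-rn-o(n)}$.
\item $E(\psi,\phi)$: exactly, with probability going to 1.
\item $R(\psi,\phi)$: with fidelity going to 1 when $\lfloor\delta n\rfloor$ additional GHZ states are supplied, for every $\delta>0$.
\end{enumerate}
\end{definition}
Clearly $E$ is the smallest of the three. The spectrum $\Delta(\cS_3)$ is the set of nonnegative functions on unnormalized tripartite vectors which are additive under $\oplus$, multiplicative under $\otimes$, equal to 1 on $\ket{000}$, and monotone under trace non-increasing LOCC. It carries the topology of pointwise convergence. Its elements are at least 1 on every state.

\begin{theorem}[Jensen and Vrana, \cite{JV}]\label{thm:JV}
For each $f\in\Delta(\cS_3)$ there is an $\alpha(f)\in[0,1]$ with $f(\sqrt p\,\psi)=p^{\alpha(f)}f(\psi)$ for $p>0$. If $\psi$ is entangled across each of the three cuts, then (\ref{eq:JV}) holds. Moreover, if LOCC converts $\psi_i$ into $\phi_i$ with certainty for $i=0,1$, then it converts $\sqrt{1-p}\,\psi_0\oplus\sqrt p\,\psi_1$ into $\sqrt{1-p}\,\phi_0\oplus\sqrt p\,\phi_1$ with certainty.
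\end{theorem}

Let $\cF$ be the set of real functions on states which are additive under $\otimes$, equal to 1 on $\GHZ$, monotone on average under LOCC, and asymptotically continuous. It contains $H(B)$ and $H(C)$.

\begin{theorem}[{Vrana, \cite[Theorems 1.1 and 4.2]{Vcont}}]\label{thm:V}
For all states,
\begin{equation}
R(\psi,\phi)=\inf\{\mu(\psi)/\mu(\phi)\mid\mu\in\cF,\ \mu(\phi)\neq0\}.
\end{equation}
Every $\mu\in\cF$ takes values in $[0,\log\dim\cH]$ on the states in a tripartite space $\cH$, and satisfies
\begin{align}
\mu\Big(\bigoplus_x\sqrt{p_x}\,\chi_x\Big)&=\sum_xp_x\mu(\chi_x)+H(p),\label{eq:chain}\\
|\mu(\psi)-\mu(\phi)|&\le c_0\norm{\psi-\phi}^{1/3}(1+\log\dim\cH)\qquad(\psi,\phi\in\cH),\label{eq:cont}
\end{align}
where $p$ is any probability distribution and $c_0$ is an absolute constant.
\end{theorem}
The bound (\ref{eq:cont}) is a weakened form of the explicit estimate given in \cite{Vcont}.

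Now let $V:\cH_I\to\cH_B\otimes\cH_C$ be an isometry and let $\cN(\rho)=\Tr_CV\rho V^*$ be the associated channel. Throughout, $\ell$ is a positive integer with $\ell\ge\lceil\log\dim\cH_B\rceil+\lceil\log\dim\cH_C\rceil$. For a density operator $\omega$ on $\cH_I^{\otimes n}$, let $\psi[\omega]$ be a purification of $V^{\otimes n}\omega (V^*)^{\otimes n}$ whose purifying system belongs to $A$. Write $h_B(\omega)$ and $h_C(\omega)$ for its entropies at $B$ and $C$. The quantum capacity of $\cN$ is \cite{Dev}
\begin{equation}\label{eq:LSD}
Q(\cN)=\sup_{m\ge1}\ \max_{\sigma\text{ on }\cH_I^{\otimes m}}\frac{h_B(\sigma)-h_C(\sigma)}m.
\end{equation}
The next two theorems are from recent preprints.

\begin{theorem}[{Beigi and Tomamichel, \cite[Theorem 1]{BT}}]\label{thm:BT}
For every $q>Q(\cN)$ there is a $c>0$ such that, for all large $N$, every code transmitting a system of dimension at least $2^{qN}$ through $\cN^{\otimes N}$ has entanglement fidelity at most $2^{-cN}$.
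\end{theorem}

\begin{theorem}[{\cite[Theorem 1]{UQ}}]\label{thm:UQ}
There is no algorithm which takes a finite dimensional channel $\cN$ with algebraic Choi matrix and a rational $\varepsilon>0$, and returns a rational number within $\varepsilon$ of $Q(\cN)$.
\end{theorem}

\section{From quantum codes to triangles}\label{sec:direct}
Here we prove Theorem \ref{thm:direct}, which turns a code of any block length into a conversion from many copies of a state whose dimension does not depend on that length. The source is supplemented with the following purification of a private state from \cite{HHHO}.

\begin{definition}
Let $s\ge1$. In $T(0,s,s)$ the party $C$ holds two registers of $s$ qubits. Let $W$ be the unitary that swaps them, and put
\begin{equation}
\gamma_s=\frac1{\sqrt2}\sum_{y\in\{0,1\}}\ket y_A\ket y_B\otimes W^y\,T(0,s,s).
\end{equation}
\end{definition}

\begin{theorem}\label{thm:direct}
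Let $0<q<Q(\cN)$. There are a density operator $\rho$ on $\cH_I$ and a number $g\in[0,\ell]$ such that $a=g+h_B(\rho)-h_C(\rho)$ exceeds $q$, and such that for all $s\ge1$ and $\mu\in\cF$
\begin{equation}\label{eq:direct}
\mu(\psi[\rho])+g\,\mu(\gamma_s)\ge a\,\mu(\Phi_{AB})+(h_C(\rho)+gs)\,\mu(\Phi_{BC})+gs\,\mu(\Phi_{AC}).
\end{equation}
\end{theorem}
The state $\gamma_s$ is maximally mixed on the $s+1$ qubits of $B$, and also on the $2s$ qubits of $C$. So (\ref{eq:direct}) is an equality for $\mu=H(B)$ and for $\mu=H(C)$. For the rest of the section fix $s$ and $\mu$, and put
\[
\kappa=\mu(\gamma_s)-s\,\mu(\Phi_{BC})-s\,\mu(\Phi_{AC}).
\]

\begin{lemma}\label{lem:copy}
Let $\Theta=\sum_{u\in\{0,1\}}\ket u_A\ket u_B\ket u_C\,\Theta_u$ be a state. Then
\begin{align}
\mu(\Theta)&\le\mu\Big(\sum_u\ket u_A\,\Theta_u\Big)+1,\label{eq:public}\\
\mu(\Theta)&\le\mu\Big(\sum_u\ket u_A\ket u_C\,\Theta_u\Big)+\kappa.\label{eq:private}
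\end{align}
\end{lemma}
\begin{proof}
For (\ref{eq:public}), adjoin a GHZ state and call its bit $y$. Party $A$ measures $z=u+y \bmod 2$ and announces it. Then $B$ and $C$ add $z$ to their copies of $y$, and $A$ resets hers using $u$ and $z$. The result is $\Theta$ for either outcome.

For (\ref{eq:private}), adjoin $\gamma_s$ and let $A$ and $B$ act in the same way. Party $C$ applies $W^{u+z}$, controlled on her copy of $u$. The result is $\Theta\otimes T(0,s,s)$. Both inequalities now follow from monotonicity and additivity.
\end{proof}

The next lemma adapts the coherent decoding used in \cite{DW05,SVW}. The part of the message that $B$ needs and $C$ does not is sent by means of (\ref{eq:private}).

\begin{lemma}\label{lem:ensemble}
Let $\Psi=\sum_x\sqrt{p_x}\,\ket x_A\,\chi_x$, where the $\chi_x$ are states on a common space. Compute entropies in $\sum_xp_x\ket x\bra x_X\otimes\ket{\chi_x}\bra{\chi_x}$, and suppose that $H(X|B)\ge H(X|C)$. Then
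\begin{equation}
\mu(\Psi)+\kappa\big(H(X|B)-H(X|C)\big)\ge\sum_xp_x\mu(\chi_x)+I(X;C).
\end{equation}
\end{lemma}
\begin{proof}
Fix $\delta>0$ and take $N$ copies, with label string $\mathbf x$. Choose independent uniformly random functions $t(\mathbf x)$ and $u(\mathbf x)$ whose values are bit strings of lengths
\[
n_t=\lceil N(H(X|C)+\delta)\rceil,\qquad n_u=\lceil N(H(X|B)-H(X|C))\rceil.
\]
A random hash at any rate above the conditional entropy allows $\mathbf x$ to be decoded from quantum side information, with expected error going to 0 \cite{DW03,RR}. We may therefore fix $t$ and $u$ so that, with error $o(1)$, party $C$ can decode $\mathbf x$ from $t$ and her systems, and $B$ can decode it from $(t,u)$ and his systems.

A decoding measurement $(D_{\mathbf x})$, controlled on the hash value, can be applied coherently as the isometry $\sum_{\mathbf x}\sqrt{D_{\mathbf x}}\otimes\ket{\mathbf x}$. Compare the result with the ideal state, in which the correct label is appended and nothing is disturbed. Since $A$ holds $\mathbf x$, their inner product is
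\[
\sum_{\mathbf x}p_{\mathbf x}\bra{\chi_{\mathbf x}}\sqrt{D_{\mathbf x}}\ket{\chi_{\mathbf x}}\ge\sum_{\mathbf x}p_{\mathbf x}\bra{\chi_{\mathbf x}}D_{\mathbf x}\ket{\chi_{\mathbf x}}=1-o(1).
\]
All spaces involved have dimension $2^{O(N)}$. By (\ref{eq:cont}), passing to the ideal state changes $\mu$ by $o(N)$.

Start from $\Psi^{\otimes N}$. Let $A$ compute $t$, and copy it to $B$ and $C$, which by (\ref{eq:public}) raises $\mu$ by at most $n_t$. Let $C$ decode, and pass to the ideal state. Now $A$ and $C$ can both compute $u$, and by (\ref{eq:private}) copying it to $B$ raises $\mu$ by at most $\kappa n_u$. Let $B$ decode, and pass to the ideal state again. All three parties now hold $\mathbf x$ and can erase their copies of $t$ and $u$. This leaves $(\bigoplus_x\sqrt{p_x}\chi_x)^{\otimes N}$, so by (\ref{eq:chain})
\[
N\mu(\Psi)+n_t+\kappa n_u\ge N\Big(\sum_xp_x\mu(\chi_x)+H(X)\Big)-o(N).
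\]
Divide by $N$, and let $N\to\infty$ and then $\delta\to0$.
\end{proof}

To remove the dependence on the block length we permute the channel inputs at random. Results of a similar kind for the entanglement cost, where correct marginals take the place of independent copies, appear in \cite{MB,CC}. Let $\sigma$ be a density operator on $\cH_I^{\otimes m}$, and let $\rho$ be the average of its $m$ single-site marginals. For multiples $n$ of $m$, let $\omega_n$ be the average of $\sigma^{\otimes n/m}$ over all permutations of the $n$ sites. Every single-site marginal of $\omega_n$ equals $\rho$.

\begin{lemma}\label{lem:entropy}
$H(\omega_n)=nH(\rho)-o(n)$.
\end{lemma}
\begin{proof}
The upper bound is subadditivity. For the lower bound, use the Schur--Weyl decomposition $\cH_I^{\otimes n}=\bigoplus_\lambda U_\lambda\otimes[\lambda]$, in which $\dim U_\lambda\le n^{O(1)}$ and $\log\dim[\lambda]\ge nH(\lambda/n)-O(\log n)$ (see \cite{CM}). Let $w_\lambda$ be the weight of $\omega_n$ on the summand $\lambda$. Being permutation invariant, $\omega_n$ is block diagonal and maximally mixed on each factor $[\lambda]$. Hence
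\[
H(\omega_n)\ge n\sum_\lambda w_\lambda H(\lambda/n)-O(\log n).
\]

Measure all sites in a common Haar random basis. The space $U_\lambda$ contains a vector of weight $\lambda$, so by Schur's lemma the vector of outcome counts equals $\lambda$ with probability at least $w_\lambda/\dim U_\lambda$. On the other hand, for any fixed basis the counts have the same law as for $\sigma^{\otimes n/m}$. They are thus a sum of $n/m$ independent bounded vectors. Their mean is $n$ times the diagonal of $\rho$ in that basis, and this diagonal has entropy at least $H(\rho)$. Given $\delta>0$, Hoeffding's inequality shows that the empirical entropy is below $H(\rho)-\delta$ with exponentially small probability, uniformly in the basis. The $\lambda$ with $H(\lambda/n)<H(\rho)-\delta$ therefore have total weight going to 0.
\end{proof}

The proof of the following lemma combines the continuity argument of Alicki, Fannes and Winter \cite{AF,Win} with the telescoping used for the quantum version of Marton's inequality \cite{DMTL}.

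\begin{lemma}\label{lem:sym}
For every $\mu\in\cF$ we have $\mu(\psi[\omega_n])=n\mu(\psi[\rho])+o(n)$.
\end{lemma}
\begin{proof}
Write $\tilde\mu(\omega)=\mu(\psi[\omega])$. Up to an isometry at $A$,
\[
\psi[p\omega+(1-p)\omega']=\sqrt p\,\ket0_A\psi[\omega]+\sqrt{1-p}\,\ket1_A\psi[\omega'].
\]
Party $A$ can measure the flag. Conversely, this state is obtained from the corresponding direct sum if $B$ and $C$ measure their flags in the Hadamard basis and $A$ corrects the sign. With (\ref{eq:chain}) these two observations give
\begin{equation}\label{eq:affine}
0\le\tilde\mu(p\omega+(1-p)\omega')-p\tilde\mu(\omega)-(1-p)\tilde\mu(\omega')\le h(p).
\end{equation}

For $\omega$ on $j$ sites put $\nu(\omega)=\tilde\mu(\omega)-\tilde\mu(\Tr_j\omega)$. The state $\psi[\Tr_j\omega]$ arises from $\psi[\omega]$ when the $j$th systems of $B$ and $C$ are handed to $A$. Teleporting them in either direction costs at most $\ell$ GHZ states, so $|\nu|\le\ell$. By (\ref{eq:affine}), $\nu$ is affine on binary mixtures up to an error of $h(p)$. If $\frac12\norm{\omega-\omega'}_1=\varepsilon$, there are density operators $\omega_\pm$ with $\omega+\varepsilon\omega_-=\omega'+\varepsilon\omega_+$. Dividing by $1+\varepsilon$ and applying $\nu$ to both sides gives
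\begin{equation}\label{eq:AFW}
|\nu(\omega)-\nu(\omega')|\le2\varepsilon\ell+2(1+\varepsilon)\,h\Big(\frac\varepsilon{1+\varepsilon}\Big),
\end{equation}
a bound which does not depend on $j$.

Let $\omega^{(j)}$ be the marginal of $\omega_n$ on the first $j$ sites, and let $\varepsilon_j=\frac12\norm{\omega^{(j)}-\omega^{(j-1)}\otimes\rho}_1$. By Lemma \ref{lem:entropy},
\[
\sum_{j=1}^nD\big(\omega^{(j)}\big\Vert\,\omega^{(j-1)}\otimes\rho\big)=nH(\rho)-H(\omega_n)=o(n),
\]
so Pinsker's inequality gives $\sum_j\varepsilon_j^2=o(n)$. Finally, $\tilde\mu(\omega_n)=\sum_j\nu(\omega^{(j)})$, while $\nu(\omega^{(j-1)}\otimes\rho)=\tilde\mu(\rho)$ by additivity. Applying (\ref{eq:AFW}) to each term proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:direct}]
Suppose a state $\chi$ has $H(B)_\chi>H(C)_\chi$. State merging \cite{HOW} then transfers the share of $A$ to $B$ while producing $H(B)_\chi-H(C)_\chi$ EPR pairs per copy between them. The remaining pure state of $B$ and $C$ can be concentrated into $H(C)_\chi$ pairs per copy \cite{BBPS}. By Theorem \ref{thm:V},
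\begin{equation}\label{eq:merging}
\mu(\chi)\ge\big(H(B)_\chi-H(C)_\chi\big)\mu(\Phi_{AB})+H(C)_\chi\,\mu(\Phi_{BC}).
\end{equation}

By (\ref{eq:LSD}) choose $m$ and $\sigma$ with $a:=(h_B(\sigma)-h_C(\sigma))/m>q$, and let $\rho$ and $\omega_n$ be as above. If $h_B(\rho)-h_C(\rho)\ge a$, the theorem holds with $g=0$ by (\ref{eq:merging}). Otherwise put $g=a-h_B(\rho)+h_C(\rho)$, which lies in $(0,\ell]$.

Let $x$ be a uniformly random permutation of the $n$ sites, and let $\chi_x$ be $\chi=\psi[\sigma^{\otimes n/m}]$ with the sites of $B$ and $C$ permuted by $x$. The state $\Psi$ of Lemma \ref{lem:ensemble} is then $\psi[\omega_n]$. Lemma \ref{lem:sym}, applied to $H(B)$ and $H(C)$, gives
\[
H(X|B)-H(X|C)=na-h_B(\omega_n)+h_C(\omega_n)=ng+o(n),
\]
which is positive for large $n$. Also $I(X;C)=h_C(\omega_n)-H(C)_\chi$. Using Lemma \ref{lem:ensemble}, then (\ref{eq:merging}) and $\mu(\Phi_{BC})\le1$, we obtain
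\[
\mu(\psi[\omega_n])+\kappa ng+o(n)\ge\mu(\chi)+I(X;C)\ge na\,\mu(\Phi_{AB})+h_C(\omega_n)\,\mu(\Phi_{BC}).
\]
Divide by $n$ and let $n\to\infty$. By Lemma \ref{lem:sym} and the definition of $\kappa$, the limit is (\ref{eq:direct}).
\end{proof}

\section{From triangles to quantum codes}\label{sec:converse}
We now show that the value of $a$ in Theorem \ref{thm:direct} is essentially optimal for large $s$. The argument covers all separable operations, and these include LOCC.

\begin{definition}
Let $F(\Omega,\phi)$ be the supremum of $\sum_t|\bra\phi K_t\ket\Omega|^2$ over finite families of product operators $K_t=X_t\otimes Y_t\otimes Z_t$ with $\sum_tK_t^*K_t\le I$.
\end{definition}

\begin{theorem}\label{thm:converse}
Let $q>Q(\cN)$. There are $s\ge1$, $\delta>0$ and $N_0$ with the following property. Let $\rho$ be a density operator on $\cH_I$, let $N\ge N_0$, and let $G,a,b,c$ be nonnegative integers with $G\le\ell N$ and
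\begin{equation}\label{eq:tight}
\begin{gathered}
a\ge qN,\\
a+b\ge Nh_B(\rho)+G(s+1)-\delta N,\qquad b+c\ge Nh_C(\rho)+2Gs-\delta N.
\end{gathered}
\end{equation}
Then $F\big(\psi[\rho]^{\otimes N}\otimes\gamma_s^{\otimes G},\,T(a,b,c)\big)\le2^{-\delta N}$.
\end{theorem}

We need Theorem \ref{thm:BT} for entanglement generation. Suppose $A$ prepares any state on $\mathbb C^{2^a}\otimes\cH_I^{\otimes N}$ and sends the second factor through $\cN^{\otimes N}$, and $B$ applies a decoding channel. Let $\Fgen(N,a)$ be the largest possible expectation of the projection onto $\Phi_{AB}^{\otimes a}$ in the resulting state. The next lemma is a version of the known passage from generation to transmission \cite{BKN}.

\begin{lemma}\label{lem:gen}
For $q>Q(\cN)$ there is a $c_1>0$ such that $\Fgen(N,a)\le2^{-c_1N}$ for all large $N$ and all $a\ge qN$.
\end{lemma}
\begin{proof}
Put $d=2^a$ and consider a generation code of fidelity $F>0$. We may assume that its input is pure. Write it as $\sum_ix_i\ket i\otimes J\ket i$, where $x$ is a unit vector, $J$ is a partial isometry, and the bases are such that the target is $d^{-1/2}\sum_i\ket{ii}$. Let $M_j$ be Kraus operators of $\cN^{\otimes N}$ followed by the decoder, and put
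\[
S_{ii'}=\sum_j\overline{\bra iM_jJ\ket i}\,\bra{i'}M_jJ\ket{i'}.
\]
This matrix is positive semidefinite with diagonal entries at most 1, and $F=x^*Sx/d$. Let $\lambda\ge dF$ be its largest eigenvalue, with unit eigenvector $v$. Then $\lambda|v_i|^2\le1$ for all $i$, so $\sum_i|v_i|\ge\sqrt\lambda$. Let $z_i$ be the phase of $v_i$. The encoding $J\operatorname{diag}(z)$, completed to a channel, gives a transmission code with entanglement fidelity at least
\[
\frac{z^*Sz}{d^2}\ge\frac{\lambda\big(\sum_i|v_i|\big)^2}{d^2}\ge F^2.
\]
Now apply Theorem \ref{thm:BT}.
\end{proof}

The following lemma is where the equality of entropies at $B$ and $C$ is used. It replaces a whole protocol by a single product operator whose factors at $B$ and $C$ are contractions.

\begin{lemma}\label{lem:passive}
Let $\Omega$ and $\phi$ be states, with $\phi_B$ and $\phi_C$ maximally mixed on spaces of dimensions $d_B$ and $d_C$. Let $u,\eta>0$. Suppose that $\Pi_B$ and $\Pi_C$ are nonzero local projections of ranks $r_B\le u^2d_B$ and $r_C\le u^2d_C$ with $\norm{\Omega-\Pi_B\Pi_C\Omega}\le\eta$. If $F(\Omega,\phi)>9\eta^2$, then there are operators $X,Y,Z$, acting at $A,B,C$ respectively, such that
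\begin{equation}\label{eq:XYZ}
\norm{X\Omega}=1,\qquad\norm Y\le1,\qquad\norm Z\le1
\end{equation}
and $|\bra\phi X\otimes Y\otimes Z\ket\Omega|\ge\eta^3/(32u^2)$.
\end{lemma}
\begin{proof}
Take a family $(K_t)$ with value above $9\eta^2$, and replace each $K_t$ by $K_t\Pi_B\Pi_C$. By the triangle inequality, the numbers $y_t=|\bra\phi K_t\ket\Omega|$ still satisfy $\sum_ty_t^2\ge4\eta^2$. Evaluating $\sum_tK_t^*K_t\le I$ on $\Omega$ and on the density operator $\Omega_A\otimes\Pi_B/r_B\otimes\Pi_C/r_C$ gives
\[
\sum_t\Big(\norm{K_t\Omega}^2+\norm{X_t\Omega}^2\,\frac{\norm{Y_t}_2^2}{r_B}\,\frac{\norm{Z_t}_2^2}{r_C}\Big)\le2,
\]
where $\norm\cdot_2$ is the Hilbert--Schmidt norm. So for some $t$, the number $y_t^2$ is positive and at least $\eta^2$ times the $t$th summand. This property is preserved when the three factors of $K_t$ are rescaled. We thus obtain $K=X\otimes Y'\otimes Z'$ with $\norm{X\Omega}=1$, $\norm{Y'}_2^2=r_B$ and $\norm{Z'}_2^2=r_C$, for which $y=|\bra\phi K\ket\Omega|$ satisfies
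\[
y\ge\eta,\qquad\norm{K\Omega}\le y/\eta.
\]

Put $\lambda=4u/\eta$, and let $P_B$ project onto the left singular vectors of $Y'$ with singular value above $\lambda$. Its rank is at most $r_B/\lambda^2$. Since $\phi_B$ is maximally mixed, $\norm{P_B\phi}\le u/\lambda=\eta/4$. Define $P_C$ from $Z'$ in the same way. Then
\[
|\bra\phi(I-P_B)(I-P_C)K\ket\Omega|\ge y-\frac\eta2\norm{K\Omega}\ge\frac\eta2.
\]
The contractions $Y=(I-P_B)Y'/\lambda$ and $Z=(I-P_C)Z'/\lambda$ have the required property.
\end{proof}

It remains to show that the private states are of almost no use for generating entanglement. As in the bounds on key repeaters in \cite{BCHW}, the reason is that their coherent part becomes small under the partial transposition $\Gamma$ on $B$.

\begin{lemma}\label{lem:private}
Let $\Omega=\psi[\rho]^{\otimes N}\otimes\gamma_s^{\otimes G}$ with $G\le\ell N$, let $X,Y,Z$ satisfy (\ref{eq:XYZ}), and let $0<\theta<1$. Then
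\begin{equation}
|\bra{T(a,b,c)}X\otimes Y\otimes Z\ket\Omega|^2\le(e\ell/\theta)^{\theta N}\Fgen(N,a)+2^{(2\ell-s\theta)N}.
\end{equation}
\end{lemma}
\begin{proof}
We use twice the following fact about Hermitian operators. If $\pm S\le\bar S$ and $\pm S'\le\bar S'$, then $\pm S\otimes S'\le\bar S\otimes\bar S'$, and $|\Tr SS'|\le\Tr\bar S\bar S'$ when the operators act on the same space. Both statements follow by expanding products of the positive operators $\bar S\pm S$ and $\bar S'\pm S'$.

Let $P$ be the projection onto $\Phi_{AB}^{\otimes a}$, extended by the identity on the other output qubits of $A$ and $B$, and put $\Lambda=(X\otimes Y)^*P(X\otimes Y)$. Since $Z$ is a contraction, the left hand side is at most $\Tr\Lambda\Omega_{AB}$. The marginal of $\gamma_s$ on $AB$ is $\hat\gamma+\beta$, where
\[
\hat\gamma=\frac{\ket{00}\bra{00}+\ket{11}\bra{11}}2\otimes\frac I{4^s},\qquad
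\beta=\frac{\ket{00}\bra{11}+\ket{11}\bra{00}}2\otimes\frac{W'}{4^s},
\]
and $W'$ swaps the $s$-qubit registers of $A$ and $B$. With $\psi=\psi[\rho]$ we therefore have
\[
\Omega_{AB}=\sum_{S\subseteq\{1,\ldots,G\}}\Omega^S,\qquad\Omega^S=\psi_{AB}^{\otimes N}\otimes\beta^{\otimes S}\otimes\hat\gamma^{\otimes S^c}.
\]

Consider first the sets with $|S|\le\theta N$, of which there are at most $(e\ell/\theta)^{\theta N}$. Since $\pm\beta\le\hat\gamma$, each has $\Tr\Lambda\Omega^S\le\Tr\Lambda\Omega^\emptyset$. The marginal of $\Omega^\emptyset$ at $A$ is $\Omega_A$, so $X\Omega^\emptyset X^*$ has trace 1. Because $\hat\gamma$ is a mixture of product vectors, $X\Omega^\emptyset X^*$ is a mixture of operators of the form $(\mathrm{id}\otimes\cN^{\otimes N})(\omega)\otimes\omega'$, with $\omega$ and $\omega'$ density operators and $\omega'$ held by $B$. Appending $\omega'$, applying $Y$ and discarding the qubits of the edge $BC$ is a trace non-increasing map, which can be completed to a decoding channel. Hence $\Tr\Lambda\Omega^\emptyset\le\Fgen(N,a)$.

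Now let $|S|>\theta N$. From $\norm{P^\Gamma}\le1$ and $\norm Y\le1$ we get $\pm\Lambda^\Gamma\le X^*X\otimes I$. Next, $\pm\psi_{AB}^\Gamma\le\psi_A\otimes I$. Indeed, for a bipartite pure state with marginal $\omega$ the partial transpose is, in the Schmidt bases, the swap multiplied on both sides by $\sqrt\omega\otimes I$, and the mixed case follows by linearity. Finally $\hat\gamma^\Gamma=\hat\gamma$, and
\[
|\beta^\Gamma|=2^{-s}\,\frac{\ket{01}\bra{01}+\ket{10}\bra{10}}2\otimes\ket{\Phi_{AB}}\bra{\Phi_{AB}}^{\otimes s}
\]
has marginal $2^{-s}(\gamma_s)_A$ at $A$. It follows that
\[
\pm(\Omega^S)^\Gamma\le(\psi_A\otimes I)^{\otimes N}\otimes|\beta^\Gamma|^{\otimes S}\otimes\hat\gamma^{\otimes S^c},
\]
and the right hand side has marginal $(\dim\cH_B)^N2^{-s|S|}\,\Omega_A$ at $A$. Since $\Tr X^*X\Omega_A=1$,
\[
|\Tr\Lambda\Omega^S|=|\Tr\Lambda^\Gamma(\Omega^S)^\Gamma|\le2^{\ell N-s\theta N}.
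\]
There are at most $2^{\ell N}$ such sets, and summing over all $S$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Take $c_1$ from Lemma \ref{lem:gen}. Choose $\theta\in(0,1)$ and then $s$ so that
\begin{equation}\label{eq:choice}
10\theta+\theta\log(e\ell/\theta)<c_1,\qquad10\theta+2\ell<s\theta.
\end{equation}
Let $\psi=\psi[\rho]$ and $\Omega=\psi^{\otimes N}\otimes\gamma_s^{\otimes G}$. In an eigenbasis of $\psi_B$, let $\Pi_B$ project onto the strings of length $N$ with empirical entropy at most $h_B(\rho)+\theta/2$, and extend it by the identity on the copies of $\gamma_s$. Define $\Pi_C$ likewise. For large $N$, counting types shows that the ranks are at most
\[
2^{N(h_B(\rho)+\theta)+G(s+1)}\qquad\text{and}\qquad2^{N(h_C(\rho)+\theta)+2Gs}.
\]
By Hoeffding's inequality and the uniform continuity of entropy, there is a $\delta\in(0,\theta]$ with $\norm{\Omega-\Pi_B\Pi_C\Omega}\le2^{-\delta N}$ for large $N$. Neither $\delta$ nor the threshold for $N$ depends on $\rho$ or $G$.

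Suppose that $F(\Omega,T(a,b,c))>2^{-\delta N}$. By (\ref{eq:tight}), Lemma \ref{lem:passive} applies for large $N$ with $u=2^{\theta N}$ and $\eta=2^{-\delta N}$, and it gives an overlap of at least $2^{-5\theta N-5}$. Lemmas \ref{lem:private} and \ref{lem:gen} then imply
\[
2^{-10\theta N-10}\le(e\ell/\theta)^{\theta N}2^{-c_1N}+2^{(2\ell-s\theta)N}.
\]
By (\ref{eq:choice}) this is false for large $N$.
\end{proof}

\section{Exact conversion with success probability going to 1}\label{sec:exact}
The conversions of Section \ref{sec:direct} are approximate. To make them exact we add to the source a state with little entanglement but a long tail. For an integer $L\ge2$ put
\begin{equation}
\zeta_L=\frac{L\ket{000}\oplus\GHZ^{\otimes2L}}{\sqrt{1+L^2}},\qquad\xi_L=\zeta_L\otimes\GHZ^{\otimes16\lceil\log L\rceil}.
\end{equation}
The next proof tests EPR pairs in the manner of \cite{AHLNSV}. It then cancels the remaining error by adding a small direct summand, in the spirit of the continuity argument of \cite{Vcont}.

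\begin{proposition}\label{prop:exact}
Let $\phi=T(a,b,c)$ and $L\ge\max\{2,a+b+c\}$. If $R(\psi,\phi)\ge1$, then $E(\psi\otimes\xi_L,\phi)\ge1$.
\end{proposition}
\begin{proof}
Fix $\tau<1$, take $n$ copies of the source, and put $\phi_n=\phi^{\otimes\lfloor\tau n\rfloor}$. Run the approximate protocol on $\psi^{\otimes n}$ and $n$ of the GHZ states, refined so that all Kraus indices are announced. With probability going to 1, the parties then hold a known pure state whose overlap with $\phi_n$ is $1-o(1)$.

Consider an edge of $\phi_n$, consisting of $j\le Ln$ EPR pairs. If $P$ is a uniformly random Pauli operator on $j$ qubits, then $P\otimes\bar P$ fixes $\Phi^{\otimes j}$ and multiplies each other Bell basis vector by a uniformly random sign. Put $J=2^{5n\lceil\log L\rceil}$ and $\varepsilon=L^{-2n}$. For large $n$ we have $2\cdot4^je^{-J\varepsilon^2/2}<1$. By Hoeffding's inequality and the union bound, there are Pauli operators $P_1,\ldots,P_J$ for which $\frac1J\sum_iP_i\otimes\bar P_i$ has norm at most $\varepsilon$ on the orthogonal complement of $\Phi^{\otimes j}$.

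This operator is applied as follows. One party prepares the uniform superposition over $i$, applies $P_i$ controlled on $i$, and teleports $i$. The other applies $\bar P_i$ and projects $i$ onto the uniform superposition. The three edges use $15n\lceil\log L\rceil$ GHZ states in total. All three projections succeed with probability going to 1, and they leave a known state
\[
v=\frac{\phi_n+x}{\sqrt{1+\norm x^2}},\qquad x\perp\phi_n,\quad\norm x\le2\varepsilon.
\]

If $x=0$ we are done. Otherwise put $v'=-x/\norm x$ and $p=(1+L^2)^{-n}$. For some state $\zeta'$,
\[
v\otimes\zeta_L^{\otimes n}=\sqrt{1-p}\,(v\otimes\zeta')\oplus\sqrt p\,(v\otimes\GHZ^{\otimes2Ln}).
\]
The first summand converts into $v$ by discarding $\zeta'$. The second converts into $v'$ by teleportation from $A$, because $B$ and $C$ together hold at most $2Ln$ qubits of $v'$. By Theorem \ref{thm:JV} the parties obtain $\sqrt{1-p}\,v\oplus\sqrt p\,v'$ with certainty. Each of them now applies the contraction $(y,y')\mapsto y\cos t+y'\sin t$ to the two local summands. The result is
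\[
\sqrt{1-p}\,\cos^3t\ v+\sqrt p\,\sin^3t\ v'.
\]
Choose $t\in(0,\pi/2)$ so that
\[
\tan^3t=\norm x\sqrt{\frac{1-p}{p(1+\norm x^2)}}.
\]
The multiples of $x$ then cancel, and the result is proportional to $\phi_n$. Since $\varepsilon^2/p\to0$, we have $t\to0$, so its norm goes to 1.
\end{proof}

The added state affects the fidelity only through an exponent of order $\log L$ per copy, up to an exponentially small term.

\begin{lemma}\label{lem:padding}
For each $L\ge2$ there is a $c_L>0$ such that for all states $\Omega,\phi$ and all integers $n,j\ge0$
\begin{equation}
F(\Omega\otimes\xi_L^{\otimes n}\otimes\GHZ^{\otimes j},\phi)^{1/2}\le\Big(2^{j+n(16\lceil\log L\rceil+3)}F(\Omega,\phi)\Big)^{1/2}+2^{-c_Ln}.
\end{equation}
\end{lemma}
\begin{proof}
Expand $\zeta_L^{\otimes n}$ and keep the summands in which at most $n/L$ factors are $\GHZ^{\otimes2L}$. Since $1/(1+L^2)<1/L$, Hoeffding's inequality bounds the norm of the rest by $2^{-c_Ln}$. The part that is kept involves at most $2^n\cdot2^{2n}$ product basis vectors. Together with the GHZ factors it is a combination of at most $J=2^{j+n(16\lceil\log L\rceil+3)}$ such vectors, with coefficients whose absolute values sum to at most $\sqrt J$.

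For a fixed family $(K_t)$, the map $y\mapsto(\sum_t|\bra\phi K_t\ket{\Omega\otimes y}|^2)^{1/2}$ is a seminorm. It is at most $\norm y$ for every $y$, and at most $F(\Omega,\phi)^{1/2}$ for unit product vectors $y$. The triangle inequality finishes the proof.
\end{proof}

\section{Uncomputability of the rates and of $\Delta(\cS_3)$}\label{sec:uncomputable}
By an \emph{input state} we mean a tripartite state which is entangled across each cut and is specified as the normalization of an array of Gaussian integers. We first turn Theorems \ref{thm:direct} and \ref{thm:converse} into a statement about finite lists of input states and the fixed target $T$.

\begin{proposition}\label{prop:lists}
From an isometry $V$ with entries in $\mathbb Q(i)$ and a rational $q>0$ one can effectively enumerate a sequence of finite lists of pairs $(\Omega,L)$, with $\Omega$ an input state and $L$ a positive integer, such that the following hold.
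\begin{enumerate}
\item If $q<Q(\cN)$, every list contains a pair with $E(\Omega,T)\ge L$.
\item If $q>Q(\cN)$, there is a list in which every pair has $E^*(0,\Omega,T)<L$ and $R(\Omega,T)<L$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $s\ge1$ put $w=c_2(\ell+s)$, where $c_2$ is a sufficiently large absolute integer constant. There is one list for each $s$ and each integer $M>w/q$.

To construct it, compute a finite $M^{-3}$-net of the unit sphere of $\cH_I\otimes V\cH_I$, consisting of multiples of Gaussian integer vectors. The first factor belongs to $A$, so each net point $\psi$ has the form $\psi[\rho]$. For each $\psi$ compute nonnegative integers $n_B$ and $n_C$ within 1 of $MH(B)_\psi$ and $MH(C)_\psi$. For each integer $G\in[0,\ell M]$ put
\[
a=G+n_B-n_C,\qquad b=n_C+Gs,\qquad c=Gs,\qquad L=\max\{2,a+b+c\}.
\]
Whenever $a\ge qM-w$, define
\[
\phi=T(a,b,c),\qquad\Omega_0=\psi^{\otimes M}\otimes\gamma_s^{\otimes G}\otimes\GHZ^{\otimes w}\otimes\xi_L,\qquad\chi=T(L-a,L-b,L-c),
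\]
and enter the pair $(\Omega,L)$ with $\Omega=\Omega_0\otimes\chi$ in the list. Then $\Omega$ is an input state, and $\phi\otimes\chi=T^{\otimes L}$.

Suppose $q<Q(\cN)$, and take $\rho$ and $g$ from Theorem \ref{thm:direct}. Let $\psi$ be a net point within $M^{-3}$ of $\psi[\rho]$, and let $G=\lfloor gM\rfloor$. By (\ref{eq:cont}), $M|\mu(\psi)-\mu(\psi[\rho])|\le c_0(1+2\ell)$ for all $\mu\in\cF$, and in particular for the two entropies. So $a,b,c$ differ by $O(\ell+s)$ from $M$ times the three coefficients on the right of (\ref{eq:direct}). Moreover $\mu(\gamma_s)\le4s+2$, and $\mu$ is at most 1 on an EPR pair. If $c_2$ is large enough, it follows that $a\ge qM-w$ and
\[
M\mu(\psi)+G\mu(\gamma_s)+w\ge\mu(\phi)\qquad\text{for all }\mu\in\cF.
\]
Theorem \ref{thm:V} and Proposition \ref{prop:exact} give $E(\Omega_0,\phi)\ge1$, and hence $E(\Omega,T)\ge L$.

Suppose $q>Q(\cN)$. Apply Theorem \ref{thm:converse} to some $q'\in(Q(\cN),q)$ to obtain $s$ and $\delta$. For this $s$ all pairs have $L=O(M)$, so we can choose $M$ so large that, throughout the list,
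\begin{equation}\label{eq:M}
qM-w>q'M,\qquad\delta M>w+16\lceil\log L\rceil+4.
\end{equation}
Each entry satisfies
\[
a>q'M,\qquad a+b\ge MH(B)_\psi+G(s+1)-1,\qquad b+c\ge MH(C)_\psi+2Gs-1.
\]
As $\delta M>1$, there is a $\tau<1$ such that for all large $n$ the hypotheses of Theorem \ref{thm:converse} hold for $N=Mn$ copies of $\psi$, $Gn$ copies of $\gamma_s$, and the target $\phi^{\otimes\lfloor\tau n\rfloor}$. The corresponding fidelity is at most $2^{-\delta Mn}$. By Lemma \ref{lem:padding} with $j=(w+1)n$, and by (\ref{eq:M}),
\[
F\big(\Omega_0^{\otimes n}\otimes\GHZ^{\otimes n},\ \phi^{\otimes\lfloor\tau n\rfloor}\big)
\]
is exponentially small in $n$. Thus $E^*(0,\Omega_0,\phi)$ and $R(\Omega_0,\phi)$ are at most $\tau$.

By Theorems \ref{thm:JV} and \ref{thm:V} there are $f\in\Delta(\cS_3)$ and $\mu\in\cF$ with $f(\Omega_0)<f(\phi)$ and $\mu(\Omega_0)<\mu(\phi)$. Tensoring with $\chi$ gives $1\le f(\Omega)<f(T)^L$ and $0\le\mu(\Omega)<L\mu(T)$. The same two theorems now give the second claim.
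\end{proof}

\begin{proposition}\label{prop:halting}
There is no algorithm which, given an input state $\psi$ and a positive integer $L$, halts whenever $\max\{E^*(0,\psi,T),R(\psi,T)\}<L$ and runs forever whenever $E(\psi,T)\ge L$.
\end{proposition}
\begin{proof}
Suppose there is one. Given $V$ and $q$ as in Proposition \ref{prop:lists}, run it in parallel on all entries of all lists, and accept $q$ once it has halted on every entry of some list. Every $q>Q(\cN)$ is accepted, and no $q<Q(\cN)$ is. Running through all rational $q>0$ in parallel, we obtain upper bounds on $Q(\cN)$ that come arbitrarily close to it. Evaluating (\ref{eq:LSD}) on rational $\sigma$ gives lower bounds that do the same. So $Q(\cN)$ can be computed to any precision whenever $V$ has entries in $\mathbb Q(i)$.

Such isometries are dense, by the Cayley transform. Given a channel with algebraic Choi matrix and a rational $\varepsilon\in(0,1/2]$, we can therefore search for one whose channel is within $\varepsilon$ of it in diamond norm. The two capacities differ by at most $8\varepsilon\log\dim\cH_B+4h(\varepsilon)$ \cite{LS}. This contradicts Theorem \ref{thm:UQ}.
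\end{proof}

\begin{theorem}\label{thm:main}
Fix $r\ge0$ and $K\ge0$. There is no algorithm which computes from every input state $\psi$ a rational number $x$ with
\begin{equation}
E(\psi,T)-K\le x\le\max\{E^*(r,\psi,T),R(\psi,T)\}+K.
\end{equation}
In particular, none of $E^*(r,\psi,T)$, $E(\psi,T)$ and $R(\psi,T)$ can be computed from $\psi$ to within $K$.
\end{theorem}
\begin{proof}
We may take $K$ to be an integer. Suppose there is such an algorithm. Given $(\psi,L)$, apply it to $\psi^{\otimes j}$ for $j=1,2,\ldots$, and halt if an output is below $jL-K$. If $E(\psi,T)\ge L$, this never happens, because $E(\psi^{\otimes j},T)\ge jL$.

Suppose instead that $E^*(0,\psi,T)<L$ and $R(\psi,T)<L$. By (\ref{eq:JV}) some $f\in\Delta(\cS_3)$ has $0\le\log f(\psi)<L\log f(T)$, and
\[
E^*(r,\psi^{\otimes j},T)\le\frac{r+j\log f(\psi)}{\log f(T)},\qquad R(\psi^{\otimes j},T)=jR(\psi,T).
\]
Both are below $jL-2K$ for large $j$, so the procedure halts. This contradicts Proposition \ref{prop:halting}.
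\end{proof}

Call a sequence of functions $f_1,f_2,\ldots$ \emph{uniformly computable} if one algorithm approximates $f_i(\psi)$ to any requested precision, given $i$ and an input state $\psi$.

\begin{corollary}\label{cor:spectrum}
For every uniformly computable sequence $(f_i)$ in $\Delta(\cS_3)$ there are an input state $\psi$ and an integer $L$ such that
\begin{equation}
f_i(\psi)\ge f_i(T)^L\quad\text{for all }i,\qquad\text{but}\qquad E^*(0,\psi,T)<L.
\end{equation}
In particular, no such sequence is dense in $\Delta(\cS_3)$. Likewise, for every uniformly computable sequence $(\mu_i)$ in $\cF$ there are $\psi$ and $L$ with $\mu_i(\psi)\ge L\mu_i(T)$ for all $i$, but $R(\psi,T)<L$.
\end{corollary}
\begin{proof}
Given $(\psi,L)$, search for an $i$ with $f_i(\psi)<f_i(T)^L$. By (\ref{eq:JV}) the search runs forever if $E(\psi,T)\ge L$. By Proposition \ref{prop:halting} it must therefore also run forever on some pair with $E^*(0,\psi,T)<L$. For this pair, $\{f\in\Delta(\cS_3)\mid f(\psi)<f(T)^L\}$ is a nonempty open set that contains no $f_i$. The argument for $\cF$ is the same.
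\end{proof}

\begin{remark}
Theorem \ref{thm:main} extends to any number $k\ge3$ of parties, since further parties in a product state do not change the rates. It concerns inputs of unbounded dimension, and we do not claim that the rate of some individual input state is an uncomputable number. Nor does it exclude coarse multiplicative estimates: by \cite{SME}, $R(\psi,T)$ lies between a quarter and a half of the smallest local entropy of $\psi$. The conjecture of \cite{JV} that $E(\psi,\phi)=E^*(0,\psi,\phi)$ is neither used nor decided here.
\end{remark}

\end{document}
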